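\documentclass{article}
\usepackage[scale=0.78]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{\Alph{fact}}

\newcommand{\Hom}{\textsc{HomNC}}
\newcommand{\HetU}{\textsc{HetNC-U}}
\newcommand{\HetB}{\textsc{HetNC-B}}
\newcommand{\cU}{\mathcal U}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\sur}{\operatorname{sur}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\defproblem}[3]{\begin{center}\fbox{\parbox{.92\linewidth}{%
\textsc{#1}\\[2pt]\textbf{Input:} #2\\[2pt]\textbf{Question:} #3}}\end{center}}

\title{Caching in Networks with Few Users:\\ Nearly ETH-Tight Bounds and a Structural Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
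In network caching, contents are placed in caches of limited capacity so as to maximize the cache hit rate. Ganian, Mc Inerney, and Tsigkari mapped the parameterized complexity of this problem, and Pint\'er and Stangl settled their open cases with unit-size contents. We settle the remaining case. For contents of arbitrary sizes, $U$ users, and capacities at most $K$, we replace the known XP algorithm by a fixed-parameter algorithm with running time $(K2^U)^{O(K2^U)}n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), its exponent is optimal up to a factor polynomial in $U$ for every fixed $K\ge2$.

For unit sizes and polynomially bounded integer request values, we give a randomized $n^{O(\gamma^U)}$-time algorithm, where $\gamma=3/2^{2/3}\approx1.89$, and prove that no smaller base is possible under the randomized ETH. Finally, for contents of size at most three, we classify every hereditary class of networks as polynomial-time solvable or NP-hard.
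\end{abstract}

\section{Introduction}

Content delivery networks reduce latency and traffic by storing contents near the users who are expected to request them. In the standard model of this task, a bipartite graph specifies which caches each user can access, and the caches must be filled so as to serve as much of the anticipated demand as possible. \citet{femto} introduced the model and proved that the problem is NP-hard.

\citet{GMT} asked which restrictions make it tractable, using the framework of parameterized complexity. A problem with input size $n$ and parameter $k$ is \emph{fixed-parameter tractable} (FPT) if it can be solved in time $f(k)n^{O(1)}$ for a computable $f$, and it is in XP if it can be solved in time $n^{f(k)}$. They studied three variants, in which content sizes are all equal (\Hom), given in unary (\HetU), or given in binary (\HetB). Their parameters include the number $C$ of caches, the number $U$ of users, and the largest capacity $K$.

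Their classification left two questions. The first concerned six equivalent parameterizations of \Hom, among them $C$ and $U$. \citet{PS} showed that these are FPT, using $n$-fold integer programming. Their formulation gives time $C^{O(C^2)}n^{O(1)}$, hence $2^{O(U4^U)}n^{O(1)}$, and it relies on unit sizes. The second question was whether the XP algorithm for \HetU\ parameterized by $U+K$ \citep[Theorem~4]{GMT} can be improved to an FPT algorithm. To our knowledge, this has remained open. So has the task, proposed in the same paper, of finding the best running times under the Exponential Time Hypothesis (ETH).

\subparagraph{Our Contributions.}
We first answer the second question. Even \HetB\ can be solved in time $(K2^U)^{O(K2^U)}n^{O(1)}$ (Theorem~\ref{thm:fpt}), which completes the three complexity landscapes of \citet{GMT}. When the largest content size $\smax$ is fixed, we obtain time $2^{O(U2^U)}n^{O(1)}$ for arbitrary capacities (Corollary~\ref{cor:size}). This also improves the known bound for \Hom.

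Next, we show that the double-exponential dependence on $U$ is necessary, and that its base is right. Under the ETH, there is a constant $d$ for which time $n^{O(2^U/U^d)}$ is impossible, already for $K=2$ (Theorem~\ref{thm:hetlb}). By a result of \citet{CJZ}, the dependence on $K$ is nearly optimal under the ETH as well, already for $U=1$.

With unit sizes the base changes. Let
\[
\gamma:=3/2^{2/3}=1.8898\ldots
\]
If the request values (user weights times request probabilities) are integers with sum $W$, then \Hom\ has a randomized algorithm with running time $n^{O(\gamma^U)}W^{O(1)}$ (Theorem~\ref{thm:homub}). Under the randomized ETH, $\gamma$ cannot be replaced by any smaller constant (Theorem~\ref{thm:homlb}). Table~\ref{tab} collects these bounds.

Lastly, we determine which structural restrictions help when contents are small. Let $t(G)$ be the largest number of distinct cache neighborhoods in a connected component of the network $G$. We show that \HetB\ is FPT parameterized by $t(G)+\smax$. In contrast, on \emph{every} hereditary class of networks where $t$ is unbounded, the problem is NP-hard for $\smax\le3$ (Theorem~\ref{thm:dich}).

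\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Earlier bound & This paper & Excluded under the ETH\\
\midrule
Arbitrary sizes & $n^{O(K2^U)}$ & $(K2^U)^{O(K2^U)}n^{O(1)}$ & $n^{O(2^U/U^d)}$ for $K=2$\\
Unit sizes, FPT & $2^{O(U4^U)}n^{O(1)}$ & $2^{O(U2^U)}n^{O(1)}$ & $2^{O(\alpha^U)}n^{O(1)}$ for $\alpha<\gamma$\\
Unit sizes, XP & $n^{O(2^U)}$ & $n^{O(\gamma^U)}W^{O(1)}$, randomized & $n^{O(\alpha^U)}W^{O(1)}$ for $\alpha<\gamma$\\
\bottomrule
\end{tabular}
\caption{Running times. The earlier bound in the second row follows from \citet{PS}, and the other two are from \citet{GMT}. In the last row, the new bounds concern integer request values with sum $W$.}
\label{tab}
\end{table}

\section{Setup and Definitions}

We write $[k]=\{1,\dots,k\}$, and $n$ always denotes the input size. A \emph{network} is a bipartite graph $G$ whose sides are a set $\mathcal C$ of $C$ caches and a set $\cU$ of $U$ users. For $X\subseteq\mathcal C$, let $N(X)$ be the set of users adjacent to $X$. There is a catalog $\mathcal S$ of $S$ contents. Each content $s$ has a positive integer size $\sigma(s)$, and each cache $c$ has a positive integer capacity $\kappa(c)$. The maxima of these are $\smax$ and $K$. We may assume that $K\le S\smax$.

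A user $u$ has a weight $w(u)$ and requests $s$ with probability $p_{us}$. Only the \emph{request values} $v_{us}:=w(u)p_{us}$ affect the objective. Every non-negative rational matrix $(v_{us})$ arises in this way: delete the users with a zero row, and let $w(u)$ be the row sum. We therefore work with request values directly, and put $v_s(A):=\sum_{u\in A}v_{us}$ for $A\subseteq\cU$.

An \emph{allocation} $Z$ stores each content $s$ in a set $Z_s$ of caches. The \emph{load} of a cache is the total size of the contents stored in it, and $Z$ is \emph{feasible} if no load exceeds the corresponding capacity. The \emph{cache hit rate} is $CH(Z):=\sum_s v_s(N(Z_s))$.

\defproblem{Network-Caching}{A network with capacities, a catalog with sizes, request values, and a rational number $\ell$.}{Does some feasible allocation $Z$ satisfy $CH(Z)\ge\ell$?}

In \Hom\ all sizes are $1$, while in \HetU\ and \HetB\ they are written in unary and binary, respectively. A \emph{covering instance} has all $v_{us}\in\{0,1\}$ and $\ell=\sum_{u,s}v_{us}$. In such an instance we say that $u$ \emph{requests} $s$ if $v_{us}=1$, and the question is whether all requests can be served.

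A CNF formula $\phi$ is \emph{restricted} if each clause has two or three distinct literals, each variable occurs, and each literal occurs at most twice. Let $|\phi|$ be its number of variables and clauses. Satisfiability of restricted formulas is NP-hard, and under the ETH it cannot be decided in time $2^{o(|\phi|)}$. This follows from sparsification \citep{IPZ} and the linear reduction of \citet{Tovey}. The randomized ETH gives the same bound for bounded-error algorithms.

Our algorithms use two known results.

\begin{fact}[\citealp{Lenstra,Kannan}; see also \citealp{Dadush}]\label{f:milp}
A rational mixed integer linear program of encoding length $L$, with $p$ integer variables and any number of real variables, can be solved in time $p^{O(p)}L^{O(1)}$.
\end{fact}

\begin{fact}[\citealp{MVV,CGM}]\label{f:match}
Given a multigraph with integer edge weights of absolute value at most $B$, one can decide whether it has a perfect matching of a prescribed total weight in randomized time polynomial in $B$ and the size of the multigraph.
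\end{fact}

\section{Upper Bounds: Two Algorithms}

We begin with the most general variant. The idea is to build an allocation by cutting cache space into pieces and combining pieces from different caches. Only the number of operations of each kind matters, and few kinds are needed.

The cutting operation is that of the cutting stock model of \citet{Dyckhoff}. The sparsity argument is due to \citet{ES}, and \citet{Jansen} combined it with guessing the support of a mixed integer program. Leaving the choice of individual items to real variables is also a known device \citep{BFNST}.

\begin{theorem}\label{thm:fpt}
\HetB\ can be solved deterministically in time $M^{O(M)}n^{O(1)}$, where $M=K2^U$. In particular, \HetU\ is FPT parameterized by $U+K$.
\end{theorem}

\begin{proof}
Delete all contents larger than $K$. A \emph{piece} $(X,j)$ consists of a multiset $X$ of caches and a number $j\in[K]$. It represents $j$ units of space reserved in each member of $X$, counted with multiplicity. Its \emph{type} is $(N(X),j)$, so there are $M$ types. Initially there is one piece $(\{c\},\kappa(c))$ for each cache $c$. We allow two operations.
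\begin{itemize}
\item A \emph{split} replaces $(X,i+j)$ by $(X,i)$ and $(X,j)$, where $i,j\ge1$.
\item A \emph{merge} replaces $(X,j)$ and $(Y,j)$ by $(X\uplus Y,j)$, provided that neither of $N(X)$ and $N(Y)$ contains the other.
\end{itemize}
Both preserve the total space reserved in every cache.

The \emph{kind} of an operation specifies the types that it consumes and produces. There are at most $K^22^U+K4^U\le2M^2$ kinds. Let $b\in\mathbb Z^M$ count the initial pieces by type. Let $D$ be the matrix with one column for each kind, recording its effect on these counts. Every column has $\ell_1$-norm $3$. Consider the following program, where $x\ge0$ is an integer vector indexed by kinds and the variables $y_{sA}\ge0$ are real:
\begin{equation}\label{eq:milp}
\begin{aligned}
\text{maximize }&\ \textstyle\sum_{s\in\mathcal S}\sum_{A\subseteq\cU}v_s(A)\,y_{sA}\\
\text{subject to }&\ \textstyle\sum_{A\subseteq\cU}y_{sA}\le1&&\text{for each content }s,\\
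&\ \textstyle\sum_{s:\,\sigma(s)=j}y_{sA}\le(b+Dx)_{(A,j)}&&\text{for each type }(A,j).
\end{aligned}
\end{equation}
We claim that its optimum is the largest feasible cache hit rate.

First, let $Z$ be a feasible allocation. Split each cache into one piece for each content that it stores, and possibly a leftover piece. For each $s$ with $N(Z_s)\ne\emptyset$, choose a minimal set $X\subseteq Z_s$ with $N(X)=N(Z_s)$. Every cache in $X$ has a neighbor that no other cache in $X$ has. Hence the pieces for $s$ in these caches can be merged one by one into a piece of type $(N(Z_s),\sigma(s))$. Let $x$ count the operations, set $y_{s,N(Z_s)}=1$ for these contents, and set the other variables to zero. This is a solution of value $CH(Z)$.

Conversely, let $(x,y)$ be a solution. For fixed $x$, the constraints on $y$ describe a bipartite $b$-matching polytope with integer bounds. We may therefore take $y$ to be integral without decreasing the objective. Also, $b+Dx\ge0$.

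To see that the operations counted by $x$ can be carried out, give the type $(A,j)$ the rank $|A|-j$. Every output of an operation has a larger rank than each of its inputs. Perform the operations in non-decreasing order of their largest input rank. For each type, all operations that produce it then precede all operations that consume it. Since the final count is non-negative, a piece is available whenever one is needed.

Now give each pair $(s,A)$ with $y_{sA}=1$ its own final piece of type $(A,\sigma(s))$, and store $s$ in the caches of that piece. This allocation is feasible, and its cache hit rate is the objective value. The claim follows.

It remains to solve \eqref{eq:milp} quickly. Choose an optimal solution for which $x$ has the smallest support, and suppose that this support contains $8M$ columns. Their $2^{8M}$ subset sums have $\ell_1$-norm at most $24M$. The number of such vectors in $\mathbb Z^M$ is at most
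\[
2^M\binom{25M}{M}\le(50e)^M<2^{8M}.
\]
So two distinct subsets have the same sum. Removing their intersection gives disjoint subsets $F\ne\emptyset$ and $F'$ of the support with the same sum. Let $\mu$ be the minimum of $x$ on $F$. Subtracting $\mu$ on $F$ and adding $\mu$ on $F'$ preserves $Dx$ and shrinks the support, a contradiction.

The algorithm tries each of the $M^{O(M)}$ sets of fewer than $8M$ kinds, fixes $x$ to zero outside that set, and applies Fact~\ref{f:milp}. Each program has encoding length $(nM)^{O(1)}$, which gives the stated running time.
\end{proof}

It suffices to bound the content sizes instead of the capacities. We can also replace $U$ by $t(G)$, the largest number of distinct cache neighborhoods in one component. Note that $t(G)$ is at most each of $C$, $2^U$, and $2^{\mathtt{vc}}+\mathtt{vc}$, where $\mathtt{vc}$ is the vertex cover number of $G$.

\begin{corollary}\label{cor:size}
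\HetB\ is FPT parameterized by $t(G)+\smax$. For every fixed $\smax$, and in particular for \Hom, it can be solved in time $2^{O(U2^U)}n^{O(1)}$.
\end{corollary}

\begin{proof}
Let $L:=\smax!$. As long as some cache has capacity $\kappa\ge(\smax+1)L$, replace it by two caches with the same neighborhood and capacities $L$ and $\kappa-L$. Whatever fits in the two new caches fits in the old one. Conversely, consider a set of contents of total size in $(\kappa-L,\kappa]$. This total exceeds $\smax L$, so the contents of some size $j$ occupy more than $L$ units. Put $L/j$ of them in the first new cache, and all remaining contents in the second. Thus the optimum is unchanged.

After at most $S$ replacements per original cache, we have $K<(\smax+1)L$. Theorem~\ref{thm:fpt} now gives the second statement, and fixed-parameter tractability for $U+\smax$.

For the first statement, solve each component separately. Users with equal neighborhoods can be merged by adding their request values, as observed by \citet{GMT}. This leaves at most $2^{t(G)}$ users in each component.
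\end{proof}

For unit sizes, we exploit the fact that a partition of $\cU$ has at most two parts with more than $U/3$ elements. The same observation underlies the bound of \citet{NS} on sunflower-free families. Here it lets us handle the large parts by a matching, and the small parts by counting.

\begin{theorem}\label{thm:homub}
Instances of \Hom\ whose request values are integers with sum $W$ can be solved by a bounded-error randomized algorithm in time $n^{O(\gamma^U)}W^{O(1)}$.
\end{theorem}

\begin{proof}
Replace each cache $c$ by $\kappa(c)\le S$ caches of capacity $1$ with the same neighborhood. This preserves the optimum. Call the caches and contents \emph{agents}, and let $\nu=n^{O(1)}$ be their number.

A \emph{role} is a pair $(\mathrm{cache},P)$ with $\emptyset\ne P\subseteq\cU$, or a pair $(\mathrm{content},P)$ with $P\subseteq\cU$. A cache $c$ may play $(\mathrm{cache},P)$ if $P\subseteq N(c)$, for a profit of $0$. A content $s$ may play any role $(\mathrm{content},P)$, for a profit of $v_s(\cU\setminus P)$. A \emph{pattern} is a set of roles, exactly one of which is a content role, whose sets are disjoint and cover $\cU$. There are at most $(U+1)^U$ patterns. A \emph{team} is a set of agents playing the roles of a pattern, one role each.

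The optimum equals the largest total profit of a collection of disjoint teams. Indeed, given such teams, store the content of each team in its caches; the cache hit rate is at least the total profit. Conversely, given an allocation $Z$ and a content $s$, assign each user of $N(Z_s)$ to one adjacent cache in $Z_s$. Let $s$ play $\cU\setminus N(Z_s)$, and let each cache that receives users play the set that it receives. These teams are disjoint and have total profit $CH(Z)$.

A role is \emph{small} if $|P|\le U/3$. The number $r$ of small roles satisfies
\[
r\le2\sum_{i\le U/3}\binom Ui\le2\cdot2^{U/3}\sum_{i=0}^U\binom Ui2^{-i}=2\gamma^U.
\]
In each pattern, fix one or two \emph{leading} roles so that all its other roles are small.

We build a multigraph with two vertices $a$ and $\bar a$ for each agent $a$. Every edge has a profit and a vector in $\{-1,0,1\}^r$, indexed by the small roles.
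\begin{enumerate}
\item All edges $a\bar a$, and all edges between distinct barred vertices, are present with zero profit and the zero vector.
\item For each small role that $a$ may play, there is a further edge $a\bar a$ carrying the profit of $a$ in that role. Its vector is $-1$ at that role and $0$ elsewhere.
\item For each pattern and each permitted assignment of its leading roles to distinct agents, there is an edge. It is $a\bar a$ if one agent $a$ is used, and $aa'$ if two agents $a,a'$ are used. Its profit is the total profit of these agents, and its vector is the indicator vector of the non-leading roles.
\end{enumerate}

Disjoint teams give a perfect matching with the same profit and with vector sum zero. Use edges of the third form for leading agents, of the second form for other team members, and of the first form for unused agents. The remaining barred vertices come in pairs and are matched to each other. Conversely, take a perfect matching with vector sum zero. Each small role is offered by edges of the second form exactly as often as it is needed by edges of the third form. Distributing the offering agents accordingly gives disjoint teams with the same profit.

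Give an edge with profit $g$ and vector $z$ the weight $g+(W+1)\sum_{i=1}^r z_i(2\nu+1)^{i-1}$. In every perfect matching, the total profit lies in $[0,W]$, and each coordinate of the vector sum lies in $[-\nu,\nu]$. So the total weight lies in $[0,W]$ exactly when the vector sum is zero, and it then equals the profit. Apply Fact~\ref{f:match}, with amplified success probability, to each integer target between $\ell$ and $W$. The multigraph has size $n^{O(U)}$, and its weights have absolute value at most $(W+1)n^{O(\gamma^U)}$.
\end{proof}

\section{Lower Bounds: Hardness under the ETH}

The dependence on $K$ in Theorem~\ref{thm:fpt} is nearly optimal by earlier work. \citet[Theorem~5]{CJZ} proved that, under the ETH, one cannot decide in time $2^{O(K^{1-\varepsilon})}n^{O(1)}$, for any $\varepsilon>0$, whether jobs can be scheduled on identical machines with makespan at most $K$. This is bin packing, and thus a special case of \HetU\ with one user \citep[Theorem~8]{GMT}. We therefore concentrate on $U$.

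Double-exponential lower bounds are usually proved by compressing a formula into a parameter of size $O(\log|\phi|)$, as in \citet{CPP}. To identify the base, we must also control the constant in front of the logarithm. We give every object an address, arranged so that interacting objects have almost the same address. Most users then compare addresses, and only $O(\log\log|\phi|)$ further users check the differences.

The addresses come from the permutation networks of \citet{Benes}. \citet{CJZ} use a related digit-by-digit routing in their reduction.

\begin{lemma}\label{lem:route}
Let $q\ge2$ and $k\ge1$. Let $H$ be obtained by subdividing each edge $4k$ times in a graph with maximum degree at most $3$ and at most $q^k$ vertices. In time polynomial in $q^k$, one can give each vertex $x$ of $H$ an \emph{address} $a(x)\in[q]^k$ and a \emph{tag} in $[21k]$ such that
\begin{enumerate}
\item the addresses of adjacent vertices differ in at most one coordinate, and
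\item no two vertices have both the same address and the same tag.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{step} is a permutation of $[q]^k$ that changes at most one coordinate of each point. We show by induction that every permutation $\psi$ of $[q]^k$ is a product of $2k-1$ steps. This is clear for $k=1$. For $k>1$, form a bipartite multigraph on two copies of $[q]^{k-1}$. For each point $z$, it has an edge joining the last $k-1$ coordinates of $z$ to those of $\psi(z)$. It is $q$-regular, so it decomposes into perfect matchings numbered $1,\dots,q$. The first step replaces the first coordinate of $z$ by the number of its matching. Each matching is a permutation of $[q]^{k-1}$, and these are performed simultaneously in $2k-3$ steps. The last step corrects the first coordinate.

Give the original vertices distinct addresses, and greedily partition the original edges into five matchings. For each matching, write the permutation that swaps the addresses of matched vertices as a product of $4k+1$ steps, padding with identities. For each edge of the matching, follow the address of one endpoint through these steps, and give the $4k$ intermediate points to the subdivision vertices in order. Since steps are permutations, each address is used at most $1+5\cdot4k\le21k$ times. Tags distinguish its uses.
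\end{proof}

The additional users come from a standard universal family; see \citet{NSS}.

\begin{fact}\label{f:univ}
For a set $\mathcal L$ of at least two labels, one can compute in polynomial time a family $\mathcal H$ of $O(\log|\mathcal L|)$ maps $\mathcal L\to[3]$ such that every map from at most nine labels to $[3]$ extends to a member of $\mathcal H$.
\end{fact}

Indeed, there are $|\mathcal L|^{O(1)}$ requirements, and a random map meets each with probability at least $3^{-9}$. The method of conditional expectations repeatedly finds a map that meets this fraction of the remaining ones.

For contents of different sizes, we start from the following problem.

\defproblem{List Assignment}{Machines with capacities in $\{1,2\}$, and jobs with sizes in $\{1,2\}$ and non-empty lists of machines. The total size equals the total capacity.}{Can every job be assigned to a machine on its list without exceeding a capacity?}

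We use the graph balancing gadget of \citet{EKS}. Given a restricted formula $\phi$, define a graph $H_\phi$ of maximum degree at most $3$ as follows. Each literal is a vertex of capacity $2$, and complementary literals are joined by an edge of size $2$. Each clause $Q$ is a vertex of capacity $|Q|-1$, joined to its literals by edges of size $1$. When an edge of size $j$ is subdivided, the new vertex gets capacity $j$ and both new edges get size $j$.

For a subdivision $H$ of $H_\phi$, possibly $H_\phi$ itself, the instance $J(H)$ has a machine for each vertex. It has a job for each edge, whose list consists of the two endpoints. We add unit-size \emph{filler} jobs, allowed on all machines, until the total size equals the total capacity. The number of fillers is twice the number of variables minus the number of clauses, which is non-negative because $\phi$ is restricted.

\begin{lemma}\label{lem:list}
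$J(H)$ is a yes-instance if and only if $\phi$ is satisfiable. In particular, \textsc{List Assignment} is NP-hard.
\end{lemma}

\begin{proof}
Fillers can always be placed last, so we ignore them. A subdivision vertex can take either of its two edges but not both, so subdividing does not affect feasibility. Thus let $H=H_\phi$.

Given a satisfying assignment, send each edge of size $2$ to the false literal. For each clause, send one edge to a true literal and the others to the clause vertex. This is feasible. Conversely, given a feasible assignment, declare the literals that receive an edge of size $2$ false. Every clause must send an edge to one of its literals, and that literal is true.
\end{proof}

\begin{theorem}\label{thm:hetlb}
There is a constant $d$ such that, unless the ETH fails, \HetU\ cannot be solved in time $n^{O(2^U/U^d)}$, and hence not in time $2^{O(2^U/U^d)}n^{O(1)}$. This holds even for covering instances with $K=\smax=2$.
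\end{theorem}

\begin{proof}
Let $\phi$ be restricted, and apply Lemma~\ref{lem:route} to $H_\phi$ with $q=2$ and $k=\lceil\log_2|V(H_\phi)|\rceil$. Let $H$ be the resulting subdivision, and write addresses as vectors in $\{0,1\}^k$. The \emph{label} $\lab(x)$ of a vertex $x$ consists of
\begin{itemize}
\item its tag and the number of ones in $a(x)$, and
\item the pairs $(i,a(x)_i)$ for the at most three coordinates $i$ in which $a(x)$ differs from the address of a neighbor.
\end{itemize}
There are $k^{O(1)}$ labels. Let $\mathcal H$ be the family of $O(\log k)$ maps given by Fact~\ref{f:univ}.

The caches and contents are the machines and jobs of $J(H)$, with the same capacities and sizes. One user $u_*$ is adjacent to all caches. For $i\in[k]$, a user $u_i$ is adjacent to the caches $x$ with $a(x)_i=1$. For $h\in\mathcal H$, a user $u_h$ is adjacent to the caches $x$ with $h(\lab(x))=1$. Below, $N$ refers to this network. The content for an edge $xy$ is requested by the users in $N(x)\cap N(y)$, and each filler is requested only by $u_*$.

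We claim that, for every edge $xy$ and cache $z$,
\begin{equation}\label{eq:only}
N(x)\cap N(y)\subseteq N(z)\quad\Longrightarrow\quad z\in\{x,y\}.
\end{equation}
If $\lab(z)\notin\{\lab(x),\lab(y)\}$, then some $h\in\mathcal H$ maps $\lab(x)$ and $\lab(y)$ to $1$ and maps $\lab(z)$ to $2$. The user $u_h$ then violates the inclusion. So, by symmetry, assume that $\lab(z)=\lab(x)$.

Consider a coordinate $i$ with $a(x)_i=1$. If $a(y)_i=1$, then the inclusion gives $a(z)_i=1$. Otherwise $(i,1)$ occurs in the common label, and again $a(z)_i=1$. As $a(x)$ and $a(z)$ have equally many ones, they are equal. The tags agree as well, so $z=x$. This proves \eqref{eq:only}.

A solution of $J(H)$ clearly serves all requests. Conversely, an allocation that serves all requests stores every content, because of $u_*$. The total size equals the total capacity, so each content is stored exactly once. By \eqref{eq:only}, it is stored in a cache on its list. By Lemma~\ref{lem:list}, we have a yes-instance exactly when $\phi$ is satisfiable.

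The construction takes polynomial time, $n=2^{O(k)}$, and $U\le k+d_0\log_2k$ for a constant $d_0$ and all large $k$. Let $d:=d_0+2$. The function $2^x/x^d$ is eventually increasing, so $2^U/U^d=O(2^k/k^2)$. Since $2^k=O(|\phi|)$, an algorithm as in the statement would decide $\phi$ in time $2^{O(2^k/k)}=2^{o(|\phi|)}$.
\end{proof}

With unit sizes, a content will instead be served jointly by two caches, so three addresses must be compared at once. For this we use a construction of \citet{CW}, in the form used for tri-colored sum-free sets by \citet{Kleinberg}. We include the proof for completeness.

\begin{lemma}\label{lem:cw}
For every $1<\beta<\gamma$, there are integers $m\ge1$ and $q\ge\beta^m$, and ordered partitions $(A^1_i,A^2_i,A^3_i)$ of $[m]$ for $i\in[q]$, such that $A^1_i\cup A^2_j\cup A^3_l=[m]$ only if $i=j=l$.
\end{lemma}

\begin{proof}
Let $m=3r$ and $D=\binom{2r}r$, and take a prime $p$ with $6D\le p\le12D$. By \citet{Behrend}, there is a set $Q\subseteq\mathbb Z_p$ of size $p^{1-o(1)}$ in which $a+b=2c$ implies $a=b=c$. Choose $\xi,\eta,\omega_1,\dots,\omega_m\in\mathbb Z_p$ independently and uniformly. Write $\omega(A)=\sum_{i\in A}\omega_i$, and define
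\[
h_1(A)=\xi+\omega(A),\qquad h_2(B)=\eta+\omega(B),\qquad h_3(R)=\tfrac12\bigl(\xi+\eta+\omega([m]\setminus R)\bigr).
\]
There are $\binom{3r}rD$ ordered partitions $(A,B,R)$ of $[m]$ into $r$-sets. One \emph{survives} if its three hash values lie in $Q$. Since $h_1(A)+h_2(B)=2h_3(R)$, this happens exactly when $h_1(A)=h_2(B)\in Q$, and then all three values agree. The probability is $|Q|/p^2$ for every fixed $\omega$, so $\omega$ remains uniform when we condition on survival.

Two distinct partitions \emph{conflict} if they have the same part in some position. Each has fewer than $3D$ conflicts. If $(A,B,R)$ survives, then a conflicting $(A',B',R')$ survives only if $\omega(A')=\omega(A)$ and $\omega(B')=\omega(B)$. This has conditional probability at most $1/p$. The expected number of survivors that conflict with no other survivor is therefore at least
\[
\binom{3r}r\frac{D|Q|}{2p^2}\ge\binom{3r}r\frac{|Q|}{24p}=\gamma^{m-o(m)}.
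\]
For large $m$, some outcome has at least $\beta^m$ of them, and we take these. If $A^1_i$, $A^2_j$, and $A^3_l$ cover $[m]$, then they form a partition that survives. It shares a part with each of the partitions $i$, $j$, and $l$, so it equals all three.
\end{proof}

\begin{theorem}\label{thm:homlb}
Let $1\le\alpha<\gamma$. Unless the ETH fails, \Hom\ cannot be solved in time $n^{O(\alpha^U)}$, even for covering instances with $K=1$. Under the randomized ETH, this also holds for bounded-error algorithms.
\end{theorem}

\begin{proof}
Fix $\beta$ with $\alpha<\beta<\gamma$, and take the constants $m,q$ and the partitions from Lemma~\ref{lem:cw}. Let $\phi$ be restricted. We go through \textsc{3-Dimensional Matching}. An instance consists of disjoint classes $E_1,E_2,E_3$ of equal size and a family of triples, each with one element from every class. It asks for a perfect matching, that is, a subfamily covering each element exactly once.

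\emph{A sparse matching instance.} We use the gadgets of \citet{GJ}, with a known tripling device that keeps the size linear (cf.\ \citealp{Petrank}). For a variable with $r$ occurrences and each $i\in\mathbb Z_r$, create \emph{tips} $x_i,\bar x_i\in E_1$, elements $y_i\in E_2$ and $z_i\in E_3$, and triples $\{x_i,y_i,z_i\}$ and $\{\bar x_i,y_{i+1},z_i\}$. There are two ways to cover all the $y_i$ and $z_i$ exactly once. One leaves precisely the tips $x_i$ free, and the other leaves precisely the tips $\bar x_i$ free.

For each clause, create one element in $E_2$ and one in $E_3$. These form a triple with the tip of each occurrence in the clause, namely $x_i$ for a positive occurrence and $\bar x_i$ for a negative one. Then $\phi$ is satisfiable exactly when some disjoint triples cover all elements other than tips.

Take three copies of this system, shift the classes cyclically from one copy to the next, and add a triple for the three copies of each tip. The result has a perfect matching exactly when $\phi$ is satisfiable. Its incidence graph has $O(|\phi|)$ vertices and maximum degree $3$.

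\emph{Addresses.} Apply Lemma~\ref{lem:route} to the incidence graph with the smallest admissible $k$, so that $q^k=O(|\phi|)$. The subdivision again describes a matching instance. Indeed, four subdivisions turn the edge between a triple $T$ and an element $e$ into a path $T,e',T',f,T'',e$. Let $e'$ be a new element that replaces $e$ in $T$, and let $f$ stand for two new elements $f_1,f_2$, one in each of the other two classes. Put $T'=\{e',f_1,f_2\}$ and $T''=\{e,f_1,f_2\}$. A perfect matching must use either both $T$ and $T''$, or only $T'$. So the answer is preserved. We perform this replacement $k$ times along each edge, giving $f_1$ and $f_2$ the address of $f$.

Each element $e$ now lies in at most three triples. Let $I(e)$ be the set of at most three coordinates in which $a(e)$ differs from the address of one of them. For a triple $T$, let $I(T):=\bigcup_{e\in T}I(e)$. The label $\lab(T)$ consists of the tag of $T$, the set $I(T)$, and the restriction of $a(T)$ to $I(T)$. There are $k^{O(1)}$ labels. Take $\mathcal H$ from Fact~\ref{f:univ}.

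\emph{Users.} Let $\cU$ consist of two users $u_1,u_2$, a user $u_h$ for each $h\in\mathcal H$, and the $k$ \emph{blocks} $\{i\}\times[m]$ for $i\in[k]$. For $e\in E_j$, let $P(e)\subseteq\cU$ consist of
\begin{itemize}
\item the user $u_j$, if $j\le2$;
\item each $u_h$ such that $h(\lab(T))=j$ for some triple $T\ni e$;
\item the whole block $i$ for each $i\in I(e)$, and the set $\{i\}\times A^j_{a(e)_i}$ for each $i\notin I(e)$.
\end{itemize}
We claim that, for $e_1\in E_1$, $e_2\in E_2$, and $e_3\in E_3$,
\begin{equation}\label{eq:triple}
P(e_1)\cup P(e_2)\cup P(e_3)=\cU\quad\Longleftrightarrow\quad\{e_1,e_2,e_3\}\text{ is a triple}.
\end{equation}
Suppose that they form a triple $T$. The users $u_1,u_2$ are covered, and $u_h\in P(e_j)$ for $j=h(\lab(T))$. A block $i\in I(T)$ lies in one of the three sets. Any other block $i$ is covered by the three parts of partition $a(T)_i$.

Conversely, suppose that the union is $\cU$. Let $L_j$ be the set of labels of the triples containing $e_j$. If $L_1\cap L_2\cap L_3=\emptyset$, then some $h\in\mathcal H$ sends each of the at most nine labels in their union to an index $j$ such that $L_j$ misses that label. Then $u_h$ is uncovered, a contradiction.

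So there are triples $T_j\ni e_j$ with a common label. They have the same tag and the same set $I=I(T_j)$, and their addresses agree on $I$. For $i\notin I$, we have $i\notin I(e_j)$ and $a(e_j)_i=a(T_j)_i$ for all $j$. Since block $i$ is covered, Lemma~\ref{lem:cw} shows that these three values agree. Hence $T_1=T_2=T_3$, which proves \eqref{eq:triple}.

\emph{The caching instance.} Each $e\in E_1\cup E_2$ is a cache of capacity $1$ with neighborhood $P(e)$. Each $e\in E_3$ is a content requested by $\cU\setminus P(e)$. Given a perfect matching, store each content in the two caches of its triple. By \eqref{eq:triple}, this serves all requests.

Conversely, suppose that all requests are served. Because of $u_1$ and $u_2$, each content is stored in a cache of $E_1$ and in a cache of $E_2$. The classes have equal size, so it is stored in exactly one of each, and all caches are used. By \eqref{eq:triple}, we obtain a perfect matching.

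Finally, the construction takes polynomial time and $U\le km+O(\log k)$. With $\theta:=\log\alpha/\log\beta<1$, we get
\[
\alpha^U\le(q^k)^\theta k^{O(1)}\le|\phi|^{\theta+o(1)}.
\]
An $n^{O(\alpha^U)}$-time algorithm would therefore decide $\phi$ in time $2^{o(|\phi|)}$.
\end{proof}

\section{Structural Parameters: A Dichotomy}

\citet{GMT} ruled out several structural restrictions individually, including bounded treewidth and planarity. We now treat all hereditary restrictions at once, when sizes up to $3$ are allowed. A class of networks is \emph{hereditary} if it is closed under deleting caches and users.

A \emph{spider} is a star with each edge subdivided once. Consider also the networks with caches $c_1,\dots,c_h$ and users $u_1,\dots,u_h$ in which $c_iu_j$ is an edge exactly when $i=j$, exactly when $i\ne j$, or exactly when $j\le i$. These are the \emph{matching}, the \emph{co-matching}, and the \emph{half graph} of order $h$.

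\begin{fact}[\citealp{DOOV}]\label{f:ramsey}
For every $h$, each network with sufficiently many distinct cache neighborhoods contains an induced matching, co-matching, or half graph of order $h$.
\end{fact}

A standard layering argument gives a version for connected networks.

\begin{lemma}\label{lem:five}
A hereditary class on which $t$ is unbounded contains all paths, all spiders centered at a cache, all spiders centered at a user, all co-matchings, or all half graphs.
\end{lemma}

\begin{proof}
By heredity, it suffices to find arbitrarily large members of these families. Let $h\ge2$. By Fact~\ref{f:ramsey}, we need only consider a connected network that has an induced matching with $h^{h+1}$ edges and no induced path on $h$ vertices. We find an induced spider with $h$ legs in it.

There are fewer than $h$ distance layers $L_0,L_1,\dots$ from any fixed vertex, and every edge joins consecutive layers. So at least $h^h$ matching edges join the same two layers. It is thus enough to show, by induction on $i$, that an induced matching with $h^{i+1}$ edges between $L_i$ and $L_{i+1}$ yields the spider.

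For $i=0$ there is no such matching. For $i>0$, let $X$ be the set of its endpoints in $L_i$. If a vertex of $L_{i-1}$ has $h$ neighbors in $X$, then it is the center of the desired spider. Otherwise, a minimal subset of $L_{i-1}$ dominating $X$ has at least $h^i$ vertices. Each of them has a private neighbor in $X$, which gives an induced matching with $h^i$ edges between $L_{i-1}$ and $L_i$.
\end{proof}

For paths we reduce from the following problem, which is strongly NP-hard \citep{BSW}.

\defproblem{Small-Demand Path Packing}{A path with edges $1,\dots,m$, a capacity $B$, and a target $\rho$. Each task $s$ has an interval of edges $[a_s,b_s]$, a demand $\sigma(s)\in\{1,2,3\}$, and a positive integer profit $\rho_s$.}{Is there a set of tasks with total profit at least $\rho$ whose total demand on every edge is at most $B$?}

\begin{theorem}\label{thm:dich}
Let $\mathcal G$ be a hereditary class of networks. If $t$ is bounded on $\mathcal G$, then \HetB\ on $\mathcal G$ is FPT parameterized by $\smax$. Otherwise, \HetU\ on $\mathcal G$ is NP-hard, even if $\smax\le3$.
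\end{theorem}

\begin{proof}
The first statement follows from Corollary~\ref{cor:size}. For the second, we prove hardness on each family in Lemma~\ref{lem:five}. On spiders centered at a cache, already \Hom\ is NP-hard \citep[Theorem~12]{GMT}.

For the other families, we analyze allocations using Lagrangian prices $\pi(c)>0$ per unit of cache space. The \emph{surplus} of storing $s$ in a set $X$ of caches is $\sur_s(X):=v_s(N(X))-\sigma(s)\sum_{c\in X}\pi(c)$. Then
\begin{equation}\label{eq:price}
CH(Z)=\sum_s\sur_s(Z_s)+\sum_c\pi(c)\operatorname{load}(c).
\end{equation}

In Cases 1--3, we reduce from \textsc{List Assignment} with $h\ge3$ machines. Machine $i$ becomes cache $c_i$, and each job $s$, with list $L_s\subseteq[h]$, becomes a content. Capacities and sizes are kept. We choose values and prices so that the maximizers of $\sur_s$ are exactly the singletons $\{c_i\}$ with $i\in L_s$, and set
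\[
\ell:=\sum_s\max_X\sur_s(X)+\sum_c\pi(c)\kappa(c).
\]
By \eqref{eq:price}, a feasible allocation reaches $\ell$ exactly when all caches are full and each content is stored once, in a cache on its list. These are precisely the solutions of the assignment instance. Below, $\chi$ is the indicator function of $L_s$, with $\chi(0)=0$, and surpluses are stated in units of $\sigma(s)$.

\smallskip\noindent\textbf{Case 1: spiders centered at a user.}
The center has value $3\sigma(s)$ for $s$, and the leaf adjacent to $c_i$ has value $\chi(i)\sigma(s)$. All prices are $2$. The singleton $\{c_i\}$ has surplus $1+\chi(i)$. The empty set has surplus $0$, and a set $X$ with $|X|\ge2$ has surplus at most $3-|X|\le1$.

\smallskip\noindent\textbf{Case 2: co-matchings.}
Let $v_{u_is}=(2+\chi(i))\sigma(s)$, let all prices be $3$, and put $b=2h+|L_s|\ge7$. The singleton $\{c_i\}$ has surplus $b-5-\chi(i)$ with these values, so it is the machines \emph{outside} the list that would be preferred. We therefore use the complementary values $v_{u_is}=(3-\chi(i))\sigma(s)$, whose sum is $b'\sigma(s)$ with $b'=3h-|L_s|\ge6$. With these, $\{c_i\}$ has surplus $b'-6+\chi(i)$. The empty set has surplus $0$, and each set of at least two caches has surplus at most $b'-6$.

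\smallskip\noindent\textbf{Case 3: half graphs.}
Let $v_{u_is}=(2+\chi(i)-\chi(i-1))\sigma(s)$ and $\pi(c_i)=2i$. By telescoping, $\{c_i\}$ has surplus $\chi(i)$. Adding a cache with a smaller index serves no new user and lowers the surplus. The empty set has surplus $0$.

\smallskip\noindent\textbf{Case 4: paths.}
Take an instance of \textsc{Small-Demand Path Packing} with total demand $D$. We may assume that $1\le B\le D$ and $\rho\ge1$. The network is the path $u_0,c_1,u_1,\dots,c_{2m-1},u_{2m-1}$. Caches with odd index have capacity $B$, and the others have capacity $D$.

Each task $s$ becomes a content of size $\sigma(s)$ with the \emph{window} $u_{2a_s-2},\dots,u_{2b_s-1}$. For each cache $c_i$, we add $\kappa(c_i)$ filler contents with size $1$, profit $0$, and window $u_{i-1},u_i$. Every window has two end users and an even number $\iota_s$ of inner users. Let $\Lambda:=1+\sum_s\rho_s$. The value of $s$ is $\Lambda\sigma(s)+\rho_s/2$ for its end users, $2\Lambda\sigma(s)$ for its inner users, and $0$ for all other users. All prices are $2\Lambda$. Set
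\[
\Gamma:=\Lambda\sum_s\sigma(s)\iota_s+2\Lambda\sum_c\kappa(c),\qquad\ell:=\Gamma+\rho.
\]

Suppose that a feasible allocation $Z$ delivers $s$ to $i_s$ inner users and $e_s$ end users. Put
\[
\delta_s:=(\iota_s-i_s)+(2|Z_s|-i_s-e_s).
\]
Both summands are non-negative integers, and $\sur_s(Z_s)=\Lambda\sigma(s)(\iota_s-\delta_s)+e_s\rho_s/2$. If $F$ is the total unused capacity, then \eqref{eq:price} gives
\[
CH(Z)=\Gamma+\sum_s e_s\rho_s/2-\Lambda\Bigl(2F+\sum_s\sigma(s)\delta_s\Bigr).
\]
Thus $CH(Z)\ge\ell$ exactly when $F=0$, all $\delta_s$ are zero, and $\sum_s e_s\rho_s/2\ge\rho$.

The condition $\delta_s=0$ says that the caches in $Z_s$ serve disjoint pairs of users within the window, and that all inner users are served. By parity, there are exactly two possibilities. Either $e_s=2$ and $Z_s=\{c_{2j-1}:a_s\le j\le b_s\}$, or $e_s=0$ and $Z_s=\{c_{2j}:a_s\le j<b_s\}$.

If $CH(Z)\ge\ell$, then the tasks with $e_s=2$ have profit at least $\rho$, and the capacity of $c_{2j-1}$ bounds their demand on edge $j$ by $B$. Conversely, given a solution of the packing instance, use the first possibility for the selected tasks and the second for the others. Then fill each cache with its own fillers. This allocation is feasible and reaches $\ell$.
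\end{proof}

Consequently, consider any network parameter that does not increase when vertices are deleted. If $t$ is bounded by a computable function of it, then the problem with $\smax\le3$ is FPT for that parameter. If $t$ is not bounded by any function of it, then the problem is NP-hard for some constant value of the parameter.

\section{Generalizations and Concluding Remarks}

Theorem~\ref{thm:fpt} resolves the last open case in the classification of \citet{GMT}. Its proof does not use the additivity of $v_s$. It applies whenever the gain from a content is an efficiently computable non-negative function of the set of users that can reach it, with no gain for the empty set.

Several gaps remain. The lower bounds treat $U$ and $K$ separately, and we have not proved optimality when both grow. Theorem~\ref{thm:homub} is randomized, pseudo-polynomial in the request values, and not a fixed-parameter algorithm. For running times of the form $2^{O(\alpha^U)}n^{O(1)}$ for \Hom, we show only that the infimum of the achievable bases $\alpha$ lies in $[\gamma,2]$ under the ETH. Finally, Theorem~\ref{thm:dich} needs contents of size $3$ only on paths, and we leave the corresponding classifications for $\smax=1$ and $\smax=2$ open.

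\end{document}
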